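\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the Noise Needed for Swarm Consensus Around Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a compact convex arena, agents that average over a vision radius $R$ are brought to consensus by arbitrarily weak noise. We show that this guarantee does not extend to arenas with obstacles, and we find the order of the noise that restores it. Our arenas are compact, connected and of positive reach (a smooth boundary suffices), and obstacles block motion but not sensing. For small $R$, the critical noise amplitude of a planar arena is zero if the arena is simply connected, and is of exact order $R^2$ otherwise. Under weaker noise a ring of agents can circle an obstacle forever. The upper bound holds in every dimension and does not depend on the number of agents.
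\end{abstract}

\section{Introduction}
One of the simplest gathering rules sends each agent to the mean position of the agents within distance $R$ of it. This is the model of Hegselmann and Krause \cite{HK}, and it may leave the swarm in several separate clusters. Fricke, Rogers, and Garg \cite{FRG} added a small random walk to the rule and argued that, in a compact convex arena, all agents eventually come within $R$ of one another and remain so. Theorems of this kind were later proved by Su, Chen, and Hong on an interval \cite{SCH}, by Su \emph{et al.} on the line \cite{SGCC}, and by Su, Jiang, Yu, and Chen in cubes of any dimension \cite{SJYC}. In all of them the noise may be as weak as one likes.

The discussion in \cite{FRG} suggests that convexity serves only to make the averages well defined, so that a suitable convention for sensing would extend the theorem to arenas with obstacles. Work on noiseless systems gives reason for doubt. Markdahl \cite{Markdahl} showed that consensus flows on multiply connected manifolds are multistable for fixed networks dominated by a long cycle, which generalizes the twisted states of coupled oscillators \cite{WSG}. Hegarty, Martinsson, and Wedin \cite{HMW} studied the noiseless rule on a circle, where connected ring-shaped equilibria exist. Ganguli, Cort\'es, and Bullo \cite{GCB} obtained rendezvous in nonconvex environments with a different controller. These works do not determine how much persistent noise such a ring survives, or how much noise destroys every obstruction to consensus.

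We answer both questions up to constant factors. The arena is compact and connected, its reach (defined below) is at least $\rho\geq1000R$, and an agent that would leave it is returned to the nearest point. Sensing is not blocked by obstacles. As in \cite{FRG}, the support of the noise has diameter at most $R/2$.
\begin{itemize}
\item In every planar arena that is not simply connected, noise bounded by $cR^2/\rho$ can fail forever when $R$ is small and the swarm is large. Here $c>0$ depends on the arena (Theorem~\ref{thm:trap}).
\item In a suitable thin arena around a disc of radius $\rho\gg R$, this failure occurs from uniformly random positions with probability tending to one as the swarm grows (Theorem~\ref{thm:typical}).
\item In $\mathbb{R}^d$, noise whose support contains the ball of radius $C_dR^2/\rho$ about the origin gives consensus for every swarm size and initial state (Theorem~\ref{thm:upper}).
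\item In a simply connected planar arena, a ball of any positive radius suffices (Theorem~\ref{thm:simple}).
\end{itemize}
We also observe that requiring a clear line of sight does not save the extension, since consensus is then not permanent even in an annulus.

\section{Graph Representation and Geometry}
Let $D\subset\mathbb{R}^d$ be compact and connected. We assume it has \emph{reach} at least $\rho$: every point $p$ at distance less than $\rho$ from $D$ has a unique nearest point $\Pi p\in D$. A convex set qualifies for every $\rho$, and a domain with $C^2$ boundary qualifies for some $\rho>0$. Throughout, $R\leq\rho/1000$, and $B(a,s)$ denotes a closed Euclidean ball.

A state $x\in D^N$ defines a graph $\G$ with loops, in which $i\sim j$ if $|x_i-x_j|<R$. Agent $i$ has neighbor set $\N_i$, degree $\Delta_i=|\N_i|$, and local mean $c_i=\Delta_i^{-1}\sum_{j\in\N_i}x_j$. Sums over $i\sim j$ run over ordered pairs. The dynamics are
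\begin{equation}\label{eq:dyn}
x_i(t+1)=\Pi\big(c_i(t)+\omega_i^t\big).
\end{equation}
The $\omega_i^t$ are i.i.d. and independent of $x(0)$. Their law has closed support $U$, with $0\in U$ and $\mathrm{diam}(U)\leq R/2$. This is the rule of \cite{FRG} with the boundary convention of \cite{SCH,SJYC}. The \emph{consensus time} $\tau$ is the first time at which $\max_{i,j}|x_i-x_j|<R$.

Let $\ell(a,b)$ be the length of a shortest path from $a$ to $b$ in $D$. We use the following known facts. The first two are due to Federer \cite[Thm.~4.8]{Federer}, the next two to Boissonnat, Lieutier, and Wintraecken \cite{BLW}, and the last is a case of a theorem of Ricks \cite{Ricks}.
\begin{itemize}
\item[F1.] If $\mathrm{dist}(p,D)<\rho$ and $w\in D$, then
$$(p-\Pi p)\cdot(w-\Pi p)\leq|p-\Pi p|\,|w-\Pi p|^2/(2\rho).$$
\item[F2.] On the points within distance $s<\rho$ of $D$, the map $\Pi$ is $\rho/(\rho-s)$-Lipschitz.
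\item[F3.] If $a,b\in D$ and $|a-b|<2\rho$, then $\ell(a,b)\leq2\rho\arcsin(|a-b|/2\rho)$. In particular, $\ell(a,b)\leq1.05|a-b|$ when $|a-b|\leq\rho$.
\item[F4.] A shortest path of $D$ whose ends lie in a closed ball of radius less than $\rho$ stays in that ball.
\item[F5.] A closed, simply connected, rectifiably connected subset of the plane is CAT(0) in its path metric.
\end{itemize}
For the standard properties of CAT(0) spaces, see \cite[Part II]{BH}.

Two consequences will be used repeatedly. Suppose $p$ is a convex combination of points of $D\cap B(a,s)$, where $a\in D$ and $s<\rho$. These points are within $3s$ of $\Pi p$, so averaging F1 over them gives
\begin{equation}\label{eq:hull}
|p-\Pi p|\leq5s^2/\rho.
\end{equation}
Next, a unit-speed shortest path $\gamma$ has $|\gamma(s+t)-\gamma(s-t)|\geq2\rho\sin(t/\rho)$ for small $t$, by F3. The parallelogram law then gives $|\gamma(s+t)+\gamma(s-t)-2\gamma(s)|\leq2t^2/\rho$. Hence
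\begin{equation}\label{eq:curv}
\gamma'\text{ exists and is }(2/\rho)\text{-Lipschitz}.
\end{equation}

We also need a count of neighbors. Tile space by cubes of diameter $R/2$, and let $\nu_i$ be the number of agents in the cube of agent $i$. An open ball of radius $R$ meets at most $M=M(d)$ cubes, with $M(2)=49$. Therefore
\begin{equation}\label{eq:count}
|\{i\in\N_j:\nu_i\leq\nu_j\}|\leq M\nu_j.
\end{equation}

\section{Proof of Consensus Stability}
In this section we scale so that $R=1$. We first check that consensus is permanent.

\begin{prop}\label{prop:absorb}
If $\G$ is complete at time $t$, then it is complete at time $t+1$.
\end{prop}
\begin{proof}
All the $c_i$ coincide. The points $c_i+\omega_i^t$ are within $1/2$ of one another and within $3/2$ of $D$. By F2, $\Pi$ stretches their distances by a factor less than $2$.
\end{proof}

As in \cite{SCH,SGCC}, we treat the noise as a control that is occasionally chosen well. The following form of this idea is unaffected by the discontinuity of $c_i$.

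\begin{lemma}\label{lem:crit}
Suppose $B(0,\delta)\subset U$ with $\delta>0$, and $V:D^N\to\mathbb{R}$ is continuous with these properties.
\begin{itemize}
\item[(a)] At each local maximum of $V$, strict or not, all agents coincide.
\item[(b)] There is $\gamma>0$ such that, whenever $\max_i|c_i-x_i|>\delta/2$, some controls $u_i\in B(0,\delta)$ give $V(y)\geq V(x)+\gamma$, where $y_i=\Pi(c_i+u_i)$.
\end{itemize}
Then $P(\tau>t)$ decays exponentially in $t$, uniformly in $x(0)$.
\end{lemma}
\begin{proof}
Let $Z$ be the compact set of states of diameter at least $1$. The function
$$x\mapsto\sup\{V(y)-V(x):\max_i|y_i-x_i|<\delta/2\}$$
is lower semicontinuous, and it is positive on $Z$ by (a). So it has a positive lower bound on $Z$. If $\max_i|c_i-x_i|\leq\delta/2$, each such $y$ is produced by the controls $u_i=y_i-c_i\in B(0,\delta)$. Together with (b), this gives $\gamma'>0$ such that from every $x\in Z$ some controls raise $V$ by at least $\gamma'$.

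By F2 and uniform continuity, there is $\eta>0$ such that $V$ still rises by $\gamma'/2$ if each $\omega_i^t$ is within $\eta$ of $u_i$. Since $B(0,\delta)$ is a compact subset of the support, this event has probability at least some $p>0$ independent of $x$. As $V$ is bounded, there is a $T$ such that it cannot rise in this way $T$ times in succession. Thus $P(\tau\leq T)\geq p^T$ from every state, and the Markov property finishes the proof.
\end{proof}

Our functions $V$ are built from
$$m_i(x)=\sum_j\big(1-|x_i-x_j|^2\big)_+\geq\tfrac34\nu_i.$$
Up to sign and a constant, $\sum_im_i$ is the usual energy of the noiseless rule \cite{RMF,Martinsson}. Given symmetric positive weights $a_{ij}$ on the edges of $\G$, put $A_i=\sum_{j\in\N_i}a_{ij}$ and $c_i^a=A_i^{-1}\sum_{j\in\N_i}a_{ij}x_j$. For $y=x+v$, expanding the squares gives
\begin{multline}\label{eq:energy}
\sum_{i\sim j}a_{ij}\big(|x_i-x_j|^2-|y_i-y_j|^2\big)\\
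=4\sum_iA_i(c_i^a-y_i)\cdot v_i+\sum_{i\sim j}a_{ij}|v_i+v_j|^2.
\end{multline}

\subsection{General Arenas}
We weight the energy so that it rewards gathering at a fixed point $z\in D$. A weight centered at $z$ says little about a light, distant part of the swarm. We therefore add a second weight with a movable center, a device reminiscent of the doubling of variables for viscosity solutions.

Let $K\geq6$ be a constant to be chosen depending only on $d$. Put $r=\rho/40$ and $\eps=K/r$, and assume $\eps\leq1/2000$. Define $h(y)=\ell(z,y)$ and
\begin{align*}
f(y)&=e^{-\eps h(y)},\qquad g_w(y)=e^{-K-\eps h(w)/2-\eps\ell(w,y)},\\
\phi_w&=\max(f,g_w),\qquad V(x)=\max_{w\in D}\sum_i\phi_w(x_i)m_i(x).
\end{align*}
The function $V$ is continuous, and $\log\phi_w$ is $\eps$-Lipschitz for $\ell$. Given $x$, fix a maximizing $w$ and write $\phi_i=\phi_w(x_i)$. Set
$$I=\{i:h(x_i)\geq4r\},\qquad J=\{i:g_w(x_i)>f(x_i)\},$$
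and $Y=\sum_{i\in J}\phi_im_i$. Let $\ell_i=\ell(w,x_i)$ for $i\in J$, and $\ell_i=h(x_i)$ otherwise. The next lemma says that the agents selected by $w$ dominate all agents far from $z$.

\begin{lemma}\label{lem:mass}
There is a constant $C_0$, depending on $d$ but not on $K$, such that
$$\sum_{i\in I}\phi_i(\Delta_i+\eps\ell_im_i)\leq C_0Y.$$
\end{lemma}
\begin{proof}
Tile space by cubes of diameter $1/(2\eps)$. Let $Q$ be a cube containing a point $y\in D$ with $h(y)\geq3r$, so that $\eps h(y)\geq3K$. For $x_i\in Q$, F3 gives $\eps\ell(y,x_i)\leq1$. Hence
$$g_y(x_i)\geq e^{-K-1-\eps h(y)/2}\geq2e^{1-\eps h(y)}\geq2f(x_i).$$
By the maximality of $w$,
$$\sum_i(g_y-f)_+(x_i)\,m_i\leq\sum_i(g_w-f)_+(x_i)\,m_i\leq Y.$$
It follows that $\sum_{x_i\in Q}m_i\leq2e^{K+1+\eps h(y)/2}Y$.

Now consider the sum of $\phi_i(1+\eps\ell_i)m_i$ over $x_i\in Q$. Since $K\leq\eps h(y)/3$, the terms with $i\notin J$ contribute at most
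$$2e^2\big(2+\eps h(y)\big)e^{-\eps h(y)/6}\,Y.$$
Since $h(y)-h(w)\leq\ell(w,y)$, those with $i\in J$ contribute at most
$$2e^2\big(2+\eps\ell(w,y)\big)e^{-\eps\ell(w,y)/2}\,Y.$$
The total is at most an absolute constant times $(e^{-\eps|y-z|/7}+e^{-\eps|y-w|/7})Y$. Summing over the cubes yields
\begin{equation}\label{eq:far}
\sum_{h(x_i)\geq3r}\phi_i(1+\eps\ell_i)m_i\leq C(d)\,Y.
\end{equation}

It remains to bound $\sum_{i\in I}\phi_i\Delta_i$. Charge each pair $i\sim j$ with $i\in I$ to an endpoint $k$ with the larger value of $\nu$. Then $h(x_k)\geq3r$ and $\phi_i\leq2\phi_k$. By (\ref{eq:count}), $k$ is charged at most $2M\nu_k\leq3Mm_k$ times. So (\ref{eq:far}) bounds this sum as well.
\end{proof}

We now fix $K=36C_0+6$.

\begin{lemma}\label{lem:max}
No state other than $(z,\dots,z)$ is a local maximum of $V$.
\end{lemma}
\begin{proof}
Let $\chi(u)=\min(1,(2-u)_+)$. For $b\in D$, $s\leq\rho/2$, and $0<t\leq1/16$, define $F:D\to D$ by
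$$F(y)=\Pi\big(y+t\,\chi(|y-b|/s)(b-y)\big).$$
The vector field multiplying $t$ is $3$-Lipschitz and bounded by $s$. By F2, $F$ is $(1+4t)$-Lipschitz on $D$ and $(1-t/2)$-Lipschitz on $D\cap B(b,s)$. Both bounds also hold for $\ell$, the second by F4. The map fixes $b$ and every point outside $B(b,2s)$.

We claim that $b$ and $s$ can be chosen so that, for all $i$,
\begin{align}
m_i(Fx)&\geq m_i(x)-9t\Delta_i\mathbf{1}_I(i),\label{eq:m}\\
\log\frac{\phi_{Fw}(Fx_i)}{\phi_i}&\geq\frac{tK}{4}\mathbf{1}_J(i)-5t\eps\ell_i\mathbf{1}_I(i).\label{eq:phi}
\end{align}
In both cases below $F$ fixes $z$. The global Lipschitz bound then gives (\ref{eq:m}) for $i\in I$, and (\ref{eq:phi}) for $i\in I\setminus J$. Note also that
\begin{equation}\label{eq:J}
h(x_i)>r+\ell_i\qquad(i\in J).
\end{equation}

\emph{Case 1: $h(w)\leq8r$.} Take $b=z$ and $s=20r$. An agent $i\notin I$ lies in $B(z,s)$ together with all its neighbors, so neither $m_i$ nor $f(x_i)$ decreases. If $i\in J$ and $x_i\in B(z,s)$, then $\log g_w(x_i)$ increases by at least
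$$\frac t2\Big(\frac{\eps h(w)}2+\eps\ell_i\Big)\geq\frac{t\eps h(x_i)}4\geq\frac{tK}4.$$
If $i\in J$ and $x_i\notin B(z,s)$, then $i\in I$ and $\eps\ell_i\geq12K$. The change in $\log g_w(x_i)$ is at least $-4t\eps\ell_i$, which again gives (\ref{eq:phi}).

\emph{Case 2: $h(w)>8r$.} Take $s=r$, and take $b$ on a shortest path from $w$ to $z$ with $\ell(w,b)=r$. By F3, every point moved by $F$ has $h>4.9r$. So the agents outside $I$ and their neighbors stay fixed. From (\ref{eq:J}) and $\ell_i\geq h(w)-h(x_i)$ we get $J\subset I$. Finally,
$$h(Fw)\leq h(b)+\ell(b,Fw)\leq h(w)-tr/2,$$
so for $i\in J$ the change in $\log g_w(x_i)$ is at least $tK/4-4t\eps\ell_i$. This proves the claim.

By (\ref{eq:m}), (\ref{eq:phi}), and Lemma~\ref{lem:mass},
$$V(Fx)-V(x)\geq t(K/4-9C_0)Y-O(t^2)$$
as $t\to0$. If $Y>0$, this is positive for small $t$. If $Y=0$, then $J$ is empty, and so is $I$ by Lemma~\ref{lem:mass}. In that event take $b=z$ and $s=20r$. No $m_i$ decreases, and $f(x_i)$ strictly increases for each $x_i\neq z$.
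\end{proof}

\begin{thm}\label{thm:upper}
There is a constant $C_d$, depending only on $d$, such that if $B(0,C_dR^2/\rho)\subset U$, then $\tau<\infty$ almost surely for every $N$ and every initial state. Moreover, $\tau$ has an exponential tail.
\end{thm}
\begin{proof}
Take $C_d=20000K$ and $\delta=C_d/\rho=500\eps$. Since $\mathrm{diam}(U)\leq1/2$, we have $\eps\leq1/2000$, as assumed above. Lemma~\ref{lem:max} gives property (a) of Lemma~\ref{lem:crit}. We verify (b).

If $|c_i-x_i|\leq\delta/2$, use $u_i=x_i-c_i$, so that $v_i=y_i-x_i=0$. Otherwise let $e_i$ be the unit vector along $c_i-x_i$ and use $u_i=-\delta e_i/4$. Then $c_i+u_i$ lies between $x_i$ and $c_i$. By (\ref{eq:hull}), projection moves it by at most $5/\rho\leq\delta/100$. Hence $|v_i|\geq\delta/5$ and $e_i\cdot v_i\geq0.9|v_i|$.

Put $a_{ij}=(\phi_i+\phi_j)/2$. For $j\in\N_i$ the ratio $a_{ij}/\phi_i$ lies in $[e^{-2\eps},e^{2\eps}]$, so $|c_i^a-c_i|\leq e^{4\eps}-1\leq\delta/100$. For a moving agent, $c_i^a-y_i$ is thus within $\delta/50$ of $\delta e_i/4$. Therefore
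$$(c_i^a-y_i)\cdot v_i\geq\delta|v_i|/5\quad\text{for all }i.$$
Also $\phi_w(y_i)\geq\phi_i(1-2\eps|v_i|)$ and $\phi_i\Delta_i\leq2A_i$. Keeping the old center $w$ and only the old edges, we find
$$V(y)\geq\sum_{i\sim j}a_{ij}\big(1-|y_i-y_j|^2\big)-4\eps\sum_iA_i|v_i|.$$
At least one agent moves, so (\ref{eq:energy}) gives
$$V(y)-V(x)\geq\Big(\frac{4\delta}5-4\eps\Big)\sum_iA_i|v_i|\geq\frac{\delta^2}{10}\min_Df.$$
This is (b).
\end{proof}

\subsection{Simply Connected Planar Arenas}
Now let $D\subset\mathbb{R}^2$ be simply connected, so that $(D,\ell)$ is CAT(0). Again fix $z\in D$ and put $h=\ell(z,\cdot)$. Agents average along chords, which may leave $D$, so the convexity of $h$ along shortest paths is not quite enough. The next lemma supplies what is missing.

\begin{lemma}\label{lem:acute}
Let $a,y\in D$ satisfy $0<|y-a|\leq1$ and $h(y)\leq h(a)$. Let $\alpha$ be the unit-speed shortest path from $a$ to $z$. Then $\alpha'(0)\cdot(y-a)>0$.
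\end{lemma}
\begin{proof}
Assume that $\alpha'(0)\cdot(y-a)\leq0$, and put $s=|y-a|$. Let $\Lambda$ be the intersection of the two closed discs of radius $\rho/2$ whose boundaries pass through $a$ and $y$. This lens has diameter $s$, and its half-angle at each tip is less than $0.002$. By (\ref{eq:curv}), a unit-speed shortest path satisfies $|\gamma(t)-\gamma(0)-t\gamma'(0)|\leq t^2/\rho$. For $t\leq2s$, its chord thus makes an angle less than $0.003$ with $\gamma'(0)$.

If $\alpha$ met $\Lambda$ at a point other than $a$, then by F3 the angle between $\alpha'(0)$ and $y-a$ would be less than $0.005$. So $\alpha$ meets $\Lambda$ only at $a$.

We show next that the shortest path $\beta$ from $y$ to $z$ meets $\Lambda$ only at $y$. Otherwise $\beta'(0)$ makes an angle less than $0.005$ with $a-y$. For $t=\min(h(y),3s/4)$, the point $\beta(t)$ is then within $s/100$ of $y+t(a-y)/s$. If $t=3s/4$, we obtain
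$$h(a)\leq1.05(0.26s)+h(y)-0.75s<h(y),$$
which is excluded. If $t<3s/4$, then $z=\beta(t)$ lies within $s/100$ of a point of the segment $[a,y]$ at distance at least $s/4$ from $a$. Then $h(a)\leq2s$, and $\alpha'(0)$ makes an angle less than $0.1$ with $y-a$. This is also excluded.

By F4, $D\cap\Lambda$ is a closed convex subset of the CAT(0) space $D$, and hence a strong deformation retract of $D$. So $D'=D\cup\Lambda$ deformation retracts onto $\Lambda$, and by F5 it is CAT(0). Away from their initial points, $\alpha$ and $\beta$ avoid $\Lambda$. They are therefore locally shortest in $D'$, which in a CAT(0) space makes them shortest.

The triangle $ayz$ in $D'$ thus has sides $[a,y]$, $\alpha$, and $\beta$, of lengths $s$, $h(a)$, and $h(y)\leq h(a)$. Its Euclidean comparison angle $\theta$ at $a$ is acute. The CAT(0) inequality gives, for small $t$,
$$|\alpha(t)-a-t(y-a)/s|\leq2t\sin(\theta/2).$$
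Dividing by $t$ and letting $t\to0$ shows that $\alpha'(0)\cdot(y-a)\geq s\cos\theta>0$, a contradiction.
\end{proof}

\begin{thm}\label{thm:simple}
If $D\subset\mathbb{R}^2$ is simply connected and $B(0,\delta)\subset U$ for some $\delta>0$, then the conclusions of Theorem~\ref{thm:upper} hold.
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:crit} to $V=\sum_im_i-\lambda\sum_ih(x_i)$, with $\lambda>0$ chosen below. For (a), suppose the agents are not all at $z$, and let $a$ be an occupied point with the largest $h$. Move all agents at $a$ slightly along the shortest path to $z$. By Lemma~\ref{lem:acute} no $m_i$ decreases, so $V$ increases.

For (b), use $u_i=0$, so that $y_i=\Pi c_i$ and $v_i=y_i-x_i$. There is $\eta>0$ such that $\max_i|c_i-x_i|>\delta/2$ implies $\max_i|v_i|\geq\eta$. If not, pass to a convergent sequence of states with a common graph $\G$. In the limit, the edges of $\G$ have length at most $1$, the means over $\G$ satisfy $\Pi c_i=x_i$ for all $i$, and $c_i\neq x_i$ for some $i$. The component of this $i$ occupies more than one point. Let $a$ be its point with the largest $h$. By connectivity, some agent $j$ of the component lies at $a$ and has a neighbor elsewhere. Lemma~\ref{lem:acute} gives $(c_j-a)\cdot\alpha'(0)>0$. This contradicts F1 with $p=c_j$ and $w=\alpha(t)$, as $t\to0$.

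Let $W=\sum_{i\sim j}|v_i+v_j|^2$. The pairs that share a cube show that $W\geq2\sum_i\nu_i|v_i|^2$. Using (\ref{eq:count}),
\begin{align*}
\sum_i\Delta_i|v_i|^2&\leq\sum_{i\sim j,\ \nu_i\leq\nu_j}\big(|v_i|^2+|v_j|^2\big)\\
&\leq\sum_{i\sim j,\ \nu_i\leq\nu_j}\big(2|v_i+v_j|^2+3|v_j|^2\big)\leq80W.
\end{align*}
By F1 and (\ref{eq:hull}), $4(c_i-y_i)\cdot v_i\geq-10|v_i|^2/\rho^2$. So (\ref{eq:energy}) with $a_{ij}=1$ shows that $\sum_im_i$ rises by at least $\eta^2/100$. Property (b) follows once $\lambda N\max_Dh\leq\eta^2/200$.
\end{proof}

\section{Proof of the Lower Bound}
In this section $D\subset\mathbb{R}^2$ is not simply connected, and we scale so that $\rho=1$. We place groups of agents at spacing about $3R/4$ along a shortest noncontractible loop. The noise may carry this ring far from its initial position. We show that it cannot change which groups see each other.

Loops are parametrized by $\mathbb{R}/\mathbb{Z}$. Uniformly close loops in $D$ are homotopic, by projecting the straight homotopy. By the Arzel\`a--Ascoli theorem, noncontractible loops therefore attain a least length $L>0$. Let $\M$ be the set of such shortest loops with constant speed. Each $\gamma\in\M$ is a closed geodesic, that is, a locally shortest loop. It is also simple, since a double point would split it into two shorter loops, one of them noncontractible. By (\ref{eq:curv}), $\gamma'$ is $2L^2$-Lipschitz, so $\M$ is compact in $C^1$.

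Small closed balls meet $D$ in contractible sets \cite[4.15]{Federer}. By F4 and F5, $D$ is locally CAT(0). Every closed geodesic is then shortest in its free homotopy class \cite[II.4.1, II.6.8]{BH}. Loops of bounded length fall into finitely many classes, so there is $\beta_0>0$ such that
\begin{equation}\label{eq:gap}
\text{no closed geodesic has length}^2\in(L^2,L^2+\beta_0].
\end{equation}

A \emph{ring} is a sequence $y=(y_k)_{k\in\mathbb{Z}/n}$ in $D$. Write
$$(\nabla y)_k=y_{k+1}-y_k,\qquad(Sy)_k=\tfrac13(y_{k-1}+y_k+y_{k+1}),$$
and $\|y\|^2=\sum_k|y_k|^2$, with inner product $\langle\cdot,\cdot\rangle$. Let $u_y$ be the piecewise linear loop with $u_y(k/n)=y_k$. Its energy is $\E(y)=\int|u_y'|^2=n\|\nabla y\|^2$. We call $y$ \emph{$\sigma$-close} if some $\gamma\in\M$ satisfies $|u_y-\gamma|\leq\sigma$ and $|u_y'-\gamma'|\leq\sigma$ almost everywhere.

\begin{lemma}\label{lem:ring}
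For each $\sigma\in(0,L]$ there are $\eta\in(0,1]$ and $n_0$ with the following property. Let $n\geq n_0$, let $y_k(0)=\gamma(k/n)$ with $\gamma\in\M$, and let the rings $y(1),\dots,y(T)$ satisfy
\begin{equation}\label{eq:forced}
|y_k(t+1)-\Pi(Sy(t))_k|\leq\eta/n^2
\end{equation}
for all $k$ and all $t<T$. Then $y(0),\dots,y(T)$ are $\sigma$-close.
\end{lemma}
\begin{proof}
Constants $C$ and $H$ depend only on $L$, and $n$ is taken large. Put $\xi=n\nabla y$. Call a ring \emph{regular} if $\Pi\circ u_y$ is noncontractible and, for all $k$ and $1\leq j\leq n$,
$$|\xi_k|\leq3L,\qquad|\xi_{k+j}-\xi_k|\leq H\sqrt{j/n}.$$

\emph{Step 1: for a suitable $H$, if all rings before time $t$ are $\sigma$-close, then $y(t)$ is regular.} At the earlier times $t'$ we have $|\xi_k|\leq2L$. By (\ref{eq:hull}) and (\ref{eq:forced}), $y(t'+1)=Sy(t')+b(t')$ with $|b_k|\leq C/n^2$. For $m\leq t$ this gives
$$\xi(t)=S^m\xi(t-m)+n\sum_{i<m}\nabla S^ib(t-1-i).$$
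On $\mathbb{Z}$, the kernel of $S^i$ is symmetric and unimodal, with maximum $O((i+1)^{-1/2})$. So $\nabla S^i$ has norm at most $C/\sqrt{i+1}$ on bounded sequences. The second term above therefore has entries at most $C\sqrt m/n$.

The choice $m=\min(t,1)$ gives $|\xi_k(t)|\leq3L$. Next choose $m=\min(t,jn)$. Entries of the first term that are $j$ apart differ by at most $Cj/\sqrt{jn}$ if $m=jn$, and by at most $2L^2j/n$ if $m=t$. This proves the second inequality. Finally, successive polygons are within $C/n$ of each other, so their projections are all homotopic to $\gamma$.

\emph{Step 2: there is $\beta\in(0,\beta_0]$ such that, for large $n$, every regular ring with $\E\leq L^2+\beta$ is $\sigma$-close.} By Arzel\`a--Ascoli, any sequence of regular rings with $n\to\infty$ has a subsequence along which $u_y\to u$ and $u_y'\to u'$ uniformly, where $u$ is a noncontractible loop in $D$. If the assertion failed, we could choose such a sequence with no $\sigma$-close member and with $\int|u'|^2\leq L^2$. By the Cauchy--Schwarz inequality $u\in\M$, a contradiction.

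For the next two steps, set $v=\Pi(Sy)-y$ and $p=Sy-\Pi(Sy)$. For a regular ring, (\ref{eq:hull}) gives $|p_k|\leq C/n^2$.

\emph{Step 3: there is $\kappa>0$ such that, for large $n$, every regular ring with $\beta/2\leq\E-L^2\leq\beta$ has $n^3\|v\|^2\geq\kappa$.} Otherwise take a sequence with $n^3\|v\|^2\to0$ and a limit $u$ as in Step 2. Let $w$ be a Lipschitz loop in $D$, and put $q_k=w(k/n)-y_k$. Summation by parts gives
$$-\int u_y'\cdot(w'-u_y')=3n\sum_k(v_k+p_k)\cdot q_k.$$
Here $n\sum_k|v_k|\leq n^{3/2}\|v\|\to0$. By F1,
$$p_k\cdot q_k\leq Cn^{-2}\big(|q_k-v_k|^2+|v_k|\big).$$
In the limit, $-\int u'\cdot(w'-u')\leq C\int|w-u|^2$. Hence
$$\int|w'|^2-\int|u'|^2\geq\int|w'-u'|^2-2C\int|w-u|^2.$$
By the Poincar\'e inequality, the right side is nonnegative if $w=u$ outside a sufficiently short interval. So $u$ minimizes energy on short intervals, and is a closed geodesic of constant speed. Its squared length equals its energy, which contradicts (\ref{eq:gap}).

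\emph{Step 4: the energy stays at most $L^2+\beta$.} Let $y=y(t)$ be regular, and write $y(t+1)=y+v+e$ with $|e_k|\leq\eta/n^2$. By F1, $\langle p,v\rangle\geq-Cn^{-2}\|v\|^2$. Summing by parts and using $\|\nabla q\|\leq2\|q\|$, we get
\begin{align*}
\E(y(t+1))-\E(y)&\leq n\big(4\|v+e\|^2-6\langle v+p,v+e\rangle\big)\\
&\leq n\big(-\|v\|^2+6\|e\|^2+6\|p\|\|e\|\big)\\
&\leq n^{-2}\big(C\eta-n^3\|v\|^2\big).
\end{align*}
Choose $\eta\leq\kappa/C$. When $\E<L^2+\beta/2$, one step raises it by at most $\beta/2$. When $\beta/2\leq\E-L^2\leq\beta$, it does not rise, by Step 3.

Since $\E(y(0))\leq L^2$, induction on $t$ using Steps 1, 4, and 2 shows that each $y(t)$ is regular, has energy at most $L^2+\beta$, and is $\sigma$-close.
\end{proof}

\begin{thm}\label{thm:trap}
Let $D\subset\mathbb{R}^2$ be not simply connected. There is $c=c(D,\rho)>0$ such that if $R\leq c\rho$, $U\subset B(0,cR^2/\rho)$, and $N\geq\rho^2/(cR^2)$, then $\tau=\infty$ almost surely from a nonempty relatively open set of initial states. In particular, if $D$ is the closure of its interior and the $x_i(0)$ are independent and uniform, then $P(\tau=\infty)>0$.
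\end{thm}
\begin{proof}
Choose $s_1\in(0,1/4)$ so that, for every $\gamma\in\M$, $\gamma'$ varies by at most $L/100$ on intervals of length $s_1$. Since $\M$ is a compact family of simple loops, there is $b>0$ such that points of any $\gamma\in\M$ at cyclic parameter distance at least $s_1$ are at least $b$ apart. Apply Lemma~\ref{lem:ring} with $\sigma=\min(L/100,b/4)$, and set
$$n=\lceil4L/(3R)\rceil,\qquad a=\eta/(30n^2),\qquad\theta=a/R.$$
For small $R$ we have $n\geq\max(n_0,4)$, $0.7R\leq L/n\leq0.75R$, and $\theta\leq1/100$. For small $c$ we also have $U\subset B(0,a)$ and $\theta N/n\geq1$.

In a $\sigma$-close ring, consecutive points are at most $0.76R$ apart. Points at cyclic index distance $j$ are at least $0.98jL/n$ apart if $j\leq s_1n$, and at least $b/2$ apart otherwise. So for small $R$, nonconsecutive points are at least $1.3R$ apart.

Divide the agents into groups $G_k$, $k\in\mathbb{Z}/n$, whose sizes lie between $(1-\theta)N/n$ and $(1+\theta)N/n$. For later use we allow up to $\theta N/n$ \emph{stray} agents, which belong to no group and may be anywhere. Let $y_k(0)=\gamma(k/n)$ for some $\gamma\in\M$. For $t\geq1$, let $y_k(t)$ be the position of one fixed member of $G_k$. Suppose that
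\begin{equation}\label{eq:inv}
|x_i(t)-y_k(t)|\leq9a\qquad(i\in G_k)
\end{equation}
holds for all $k$ at $t=0$. Such initial states contain a nonempty open subset of $D^N$. We prove (\ref{eq:inv}) and (\ref{eq:forced}) for all $t$ by induction.

By Lemma~\ref{lem:ring}, $y(t)$ is $\sigma$-close. So an agent $i\in G_k$ sees all of $G_{k-1}\cup G_k\cup G_{k+1}$, possibly some strays, and no one else. Let $\bar c_k$ be the mean position of these three groups. Strays form a fraction at most $\theta/2$ of $\N_i$, so $|c_i-\bar c_k|\leq\theta R=a$. The weights of the three groups in $\bar c_k$ are within $\theta$ of $1/3$, so
$$|\bar c_k-(Sy(t))_k|\leq9a+2\theta R=11a.$$
For $i\in G_k$, the points $c_i+\omega_i^t$ are therefore within $4a$ of one another and within $13a$ of $(Sy(t))_k$. By F2, the new positions are within $8a$ of one another and within $26a$ of $\Pi(Sy(t))_k$. This completes the induction. Nonconsecutive groups never see each other, so $\tau=\infty$.
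\end{proof}

The probability obtained in this way may be very small. The next example shows that failure can also be the typical outcome.

\begin{thm}\label{thm:typical}
There is an absolute constant $c>0$ such that for every $\rho>0$ and $0<R\leq c\rho$ there is a planar arena $D$ with the following properties. It is a smooth convex body with an open disc of radius $\rho$ removed from its interior. If $U\subset B(0,cR^2/\rho)$ and the $x_i(0)$ are independent and uniform on $D$, then $P(\tau=\infty)\to1$ as $N\to\infty$.
\end{thm}
\begin{proof}
Let $D_0$ be the unit circle, which has reach $1$, and let $\Pi_0$ be its projection. Take $c$, $n$, $a$, and $\theta$ from the preceding proof for $D_0$, with $y_k(0)$ at angle $2\pi k/n$. Choose a smooth, positive, $(2\pi/n)$-periodic function $\psi$ of the angle that has all but a fraction $\theta/(4n)$ of its integral within $a$ of these $n$ angles. Let
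$$D=\{p:1\leq|p|\leq1+\mu\,\psi(\arg p)\}.$$
For small $\mu>0$ the outer boundary is convex, so $D$ has reach $1$. As $\mu\to0$, $\Pi$ converges to $\Pi_0$ uniformly on $\{1/2\leq|p|\leq3/2\}$. We take $\mu$ so small that $|\Pi-\Pi_0|\leq a$ there, and that all but a fraction $\theta/(2n)$ of the area of $D$ lies within $2a$ of the points $y_k(0)$.

Let $G_k$ consist of the agents that start within $2a$ of $y_k(0)$, and let the others be strays. By rotational symmetry and the law of large numbers, the conditions on the group sizes and the strays hold with probability tending to one.

For $t\geq1$, let $y_k(t)$ be the image under $\Pi_0$ of a fixed member of $G_k$. Now repeat the preceding induction with these rings in $D_0$. The bound $8a$ becomes $9a$, and the bound $26a$ becomes $28a\leq\eta/n^2$. So (\ref{eq:inv}) and (\ref{eq:forced}) persist, and $\tau=\infty$.
\end{proof}

To summarize, let $\delta_*(D,R)$ be the infimum of all $\delta_0\geq0$ such that, for every $\delta\in(\delta_0,R/4]$, noise uniform on $B(0,\delta)$ gives $\tau<\infty$ almost surely for all $N$ and all initial states. Theorems~\ref{thm:upper}--\ref{thm:trap} give the following.

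\begin{cor}
Let $D\subset\mathbb{R}^2$ be compact, connected, and of positive reach. If $D$ is simply connected, then $\delta_*(D,R)=0$ for all small $R$. Otherwise $\delta_*(D,R)=\Theta(R^2)$ as $R\to0$.
\end{cor}

\subsection{Discussion}
Theorem~\ref{thm:upper} contains the convex case, where $\rho$ may be taken arbitrarily large. Theorem~\ref{thm:typical} shows that in the plane its dependence on both $R$ and $\rho$ is optimal. In particular, around a round obstacle the noise needed decreases as the obstacle grows. The argument in \cite{FRG} passes from the statement that each agent can reach a given ball to the statement that all agents can be there together. Theorem~\ref{thm:trap} shows that the second statement depends on the shape of $D$.

One might hope to recover the extension proposed in \cite{FRG} by letting two agents be neighbors only if, in addition, the segment between them lies in $D$. Consensus then need not be permanent. Take $D=\{1\leq|p|\leq2\}$, $N\geq2$, and noise uniform on $B(0,\delta)$ with $0<\delta\leq R/4$. Averaging does not increase $\max_i|x_i|$. So from any state, with probability bounded below, inward noise brings all agents to the unit circle within $\lceil2/\delta\rceil$ steps. Almost surely they occupy distinct points, and then no agent sees any other. Again with probability bounded below, the noise keeps them on the circle and turns agents $1$ and $2$ in opposite directions until they are $R$ apart, which takes a bounded number of steps. Hence, almost surely, the swarm has diameter at least $R$ infinitely often.

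\section{Conclusion}
For projected averaging in a compact connected planar arena of positive reach, with unobstructed sensing and small $R$, arbitrarily weak noise guarantees consensus exactly when the arena is simply connected. In every other such arena, noise of order $R^2$ is necessary and sufficient for a guarantee that covers all swarm sizes. We have not determined the sharp constant, and the constant in the lower bound comes from a compactness argument. Arenas with reentrant corners, and the growth of the consensus time with $N$ above the threshold, are not treated here.

\end{document}
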